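\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ab}{{\mathbf a}}
\newcommand{\cb}{{\mathbf c}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\zb}{{\mathbf z}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Simplifying the Generalized Subspace Criterion in Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiple measurement vector (MMV) problem, one observes a matrix $B=AX$ of rank $r$ and looks for the $k$ nonzero rows of $X$. The generalized subspace criterion of Kim, Lee and Ye decides, from the rank of $[A_I~B]$, whether an index set $I$ contains more than $k-r$ of these rows. The original proof treats the two implications by different arguments. We show that a single block triangular factorization gives the rank exactly, so that both implications follow at once, under weaker hypotheses. The forward and backward tests of sequential compressive MUSIC then become one statement. The same statement shortens the analysis of noisy measurements and lowers the sufficient signal-to-noise ratio (SNR).
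\end{abstract}

\section{Introduction}

This paper concerns the multiple measurement vector (MMV) problem, in which several vectors with one unknown support of size $k$ are observed through the same sensing matrix $A$. The difficulty of the problem is governed by the rank $r$ of the observation matrix $B$ \cite{DE}. If $r=k$, the range of $B$ is the span of the active columns of $A$, and multiple signal classification (MUSIC) finds them by testing each column for membership in this range \cite{Schmidt,FB}.

For $r<k$, Kim {\em et al.} \cite{CSMUSIC} and Lee {\em et al.} \cite{SAMUSIC} showed that the test remains valid once $k-r$ active columns are appended to $B$. Subsequently, Kim, Lee and Ye \cite{KLY} allowed the appended index set $I$ to contain errors. Their main theorem, the {\em generalized subspace criterion} \cite[Theorem~1]{KLY}, states that under suitable conditions $[A_I~B]$ is rank deficient exactly when $I$ contains at least $k-r+1$ correct indices. It is the basis of both greedy steps of their sequential compressive MUSIC (CS-MUSIC) algorithm. However, its proof needs a dimension count in one direction and an argument by contradiction on sparse null vectors in the other. A further argument is then needed to find the value of the rank.

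Our goal is to replace these three arguments by one matrix identity. More specifically, we write $[A_I~B]$ in the basis formed by the columns of $A$ that it involves, and read its rank from the coordinates. The underlying splitting of $B$ is familiar from the analysis of greedy residuals \cite{SAMUSIC,SSMP}, as discussed in Section~\ref{sec:relation}. The complete proof is the paragraph following Theorem~\ref{thm:main}. The rest of the paper shows that the other results of \cite{KLY} on the two greedy steps become simpler as well.

\section{Generalized Subspace Criterion}

\subsection{Notation and Preliminaries}

For an index set $I$, we write $A_I$ for the columns of $A$ and $X^I$ for the rows of $X$ indexed by $I$. The $j$-th column of $A$ is $\ab_j$. The range of a matrix $G$ is $R(G)$, its spectral norm is $\|G\|$, and its $k$-th largest singular value is $\sigma_k(G)$. The orthogonal projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$.

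\begin{definition}[Canonical MMV model \cite{CSMUSIC}]
A canonical MMV model is an equation $B=AX$, with $A\in\mathbb{R}^{m\times n}$ and $X\in\mathbb{R}^{n\times r}$, in which $X$ has exactly $k$ nonzero rows and $\rank B=r\leq k$. The index set of these rows is denoted by $\Omega={\rm supp}X$.
\end{definition}

The left restricted isometry constant $\delta_s^L(A)$ is the least $\delta\geq0$ such that $\|A\xb\|^2\geq(1-\delta)\|\xb\|^2$ whenever $\xb$ has at most $s$ nonzero entries. Thus $\delta_s^L(A)<1$ means that any $s$ or fewer columns of $A$ are linearly independent. The nonzero rows of $X$ are in {\em general position} if any $r$ of them are linearly independent. Since $k\geq r$, this means that $\rank X^J=\min(r,|J|)$ for every $J\subset\Omega$.

\subsection{The Criterion from a Factorization}

\begin{theorem}\label{thm:main}
Let $B=AX$ be a canonical MMV model with the nonzero rows of $X$ in general position. Let $I\subset\{1,\dots,n\}$ be such that $A_{I\cup\Omega}$ has full column rank. Then
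\begin{equation}\label{eq:rank}
\rank[A_I~B]=|I|+\min(r,\,k-|I\cap\Omega|).
\end{equation}
In particular, the following are equivalent:
\begin{align*}
({\rm i})\quad&|I\cap\Omega|\geq k-r+1;\\
({\rm ii})\quad&\rank[A_I~B]<|I|+r.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Put $J=\Omega\setminus I$. Since $B=A_IX^I+A_JX^J$, we have
\begin{equation}\label{eq:factor}
[A_I~B]=[A_I~A_J]\begin{bmatrix}{\rm Id}_{|I|}&X^I\\0&X^J\end{bmatrix}.
\end{equation}
The first factor has independent columns, so the product has the rank of the second factor. This rank is $|I|+\rank X^J=|I|+\min(r,|J|)$, and $|J|=k-|I\cap\Omega|$.
\end{IEEEproof}

\bigskip

Note that Theorem~\ref{thm:main} contains \cite[Theorem~1]{KLY} in full. That theorem asserts the equivalence of (i) and (ii), for the same model with rows in general position, under the conditions
\begin{equation}\label{eq:original}
\begin{gathered}
\delta^L_{2k-r+l}(A)<1,\qquad |I\setminus\Omega|\leq k-r+l,\\
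1\leq l\leq r,\qquad |I|\leq\min(2(k-r)+l,\,k).
\end{gathered}
\end{equation}
By the first line, $A_{I\cup\Omega}$ has at most $2k-r+l$ columns, and they are independent. The second line is not needed.

Substitution in \eqref{eq:rank} also gives \cite[Corollary~2]{KLY}.

\begin{corollary}\label{cor:rank}
In the setting of Theorem~\ref{thm:main}, if $|I\cap\Omega|=k-r+q$ with $q\geq0$, then $\rank[A_I~B]=|I|+r-q$.
\end{corollary}

\begin{remark}
The proof works over any field, so it covers complex Fourier measurements. Without general position, it still gives $\rank[A_I~B]=|I|+\rank X^{\Omega\setminus I}$.
\end{remark}

\begin{remark}
The order $2k-r+l$ in \eqref{eq:original} cannot be lowered, as a construction in the spirit of \cite{DE} shows. Suppose that a smallest dependent set $T$ of columns of $A$ has size $2k-r+l$, and let $\zb$ be a null vector of $A$ with support $T$. Choose $\Omega\subset T$ of size $k$ and put $I=T\setminus\Omega$. For $i\in\Omega$, let the $i$-th row of $X$ be $z_i(1,i,\dots,i^{r-1})$. These scaled Vandermonde rows are in general position, $\rank B=r$, and $I$ satisfies both size bounds in \eqref{eq:original}. The first column of $B$ is $-A_I\zb^I$, so (ii) holds although $I\cap\Omega=\emptyset$.
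\end{remark}

\section{The Greedy Steps of Sequential Compressive MUSIC}

Both greedy steps of \cite{KLY} test whether one column lies in an augmented signal subspace. Equation~\eqref{eq:rank} identifies this subspace, so one statement suffices for both.

\begin{theorem}\label{thm:range}
Let $B=AX$ be as in Theorem~\ref{thm:main}. If $|K\cap\Omega|\geq k-r$ and $A_{K\cup\Omega}$ has full column rank, then
\begin{equation}\label{eq:range}
R([A_K~B])=R(A_{K\cup\Omega}).
\end{equation}
If moreover $j\notin K$ and $A_{K\cup\Omega\cup\{j\}}$ has full column rank, then
\begin{equation}\label{eq:test}
j\in\Omega\iff\rank[A_{K\cup\{j\}}~B]=\rank[A_K~B]\iff\ab_j^*P^\perp_{R([A_K~B])}\ab_j=0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The left side of \eqref{eq:range} is contained in the right side, and by \eqref{eq:rank} both have dimension $|K|+|\Omega\setminus K|$. Hence each of the last two conditions in \eqref{eq:test} says that $\ab_j\in R(A_{K\cup\Omega})$. By independence, this holds exactly when $j\in K\cup\Omega$, that is, when $j\in\Omega$.
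\end{IEEEproof}

\subsection{Forward Step: Adding an Index}

In \cite[Theorem~2]{KLY}, one has $\delta^L_{2k-r+l}(A)<1$, $|I\setminus\Omega|\leq k-r+l-1$, $|I\cap\Omega|\geq k-r$ and $j\notin I$. Then $|I\cup\Omega\cup\{j\}|\leq2k-r+l$, and the forward criterion is \eqref{eq:test} with $K=I$. The case $l=1$, $I\subset\Omega$, $|I|=k-r$ is the generalized MUSIC criterion of \cite{CSMUSIC}.

\subsection{Backward Step: Removing an Index}

In \cite[Theorem~3]{KLY}, one has $\delta^L_{2k-r+l}(A)<1$, $|I\setminus\Omega|\leq k-r+l$, $|I\cap\Omega|\geq k-r+1$ and $j\in I$. Then $|I\cup\Omega|\leq2k-r+l$, and the backward criterion is \eqref{eq:test} with $K=I\setminus\{j\}$.

\section{Noisy Performance Analysis}\label{sec:noise}

We now adopt the random model used in the proofs of \cite[Theorems~4--6]{KLY}. The matrix $X$ is fixed, with nonzero rows in general position, and $k<m<n$. The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, so $A_\Omega$ has full column rank almost surely. Let $S\in\mathbb{R}^{m\times r}$ be a basis matrix of $R(B)$, let $\tilde S$ be its estimate from noisy data, and put $\Delta=\|S-\tilde S\|$. We assume that the columns of $A$ outside $\Omega$ are independent of $(A_\Omega,S,\tilde S,I)$, where $I$ is the index set under test.

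Put $\epsilon=2\sqrt{3(\log n)/m}+6(\log n)/m$. For each $j\notin\Omega$, let $V_j$ be a subspace of dimension at most $d$ that is independent of $\ab_j$. As shown in Appendix~A, outside an event of probability at most $n^{-2}$,
\begin{equation}\label{eq:gauss}
\max_{q\in\Omega}\|\ab_q\|^2\leq1+\epsilon,\qquad
\min_{j\notin\Omega}\|P_{V_j}^\perp\ab_j\|^2\geq1-\frac dm-\epsilon.
\end{equation}
It remains to bound the residuals of the active columns. For $T\subset\Omega$ with $|T|\geq k-r$, write $\sigma(T)=\sigma_k([A_T~S])$. Appending columns cannot decrease a singular value, so $\sigma(T)$ is nondecreasing in $T$.

\begin{lemma}\label{lem:residual}
For every such $T$, every subspace $V\subset\mathbb{R}^m$ and every $q\in\Omega$,
$$\|P_V^\perp\ab_q\|\leq\frac{\|P_V^\perp[A_T~\tilde S]\|+\Delta}{\sigma(T)}\,\|\ab_q\|.$$
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:range}, $G=[A_T~S]$ has range $R(A_\Omega)$ and rank $k$. Hence $\ab_q=G\cb$ for some $\cb$ with $\|\cb\|\leq\|\ab_q\|/\sigma(T)$. Now use $\|P_V^\perp G\|\leq\|P_V^\perp[A_T~\tilde S]\|+\Delta$.
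\end{IEEEproof}

\subsection{Noise Robustness of the Forward Step}

\begin{theorem}\label{thm:forward}
Let $I\subset\Omega$ with $|I|\geq k-r$, and let $V$ be spanned by the $k$ leading left singular vectors of $[A_I~\tilde S]$. Put $\eta=\|P_V-P_{R(A_\Omega)}\|$ and $\rho=\min(\eta,\,2\Delta/\sigma(I))$. Outside an event of probability at most $n^{-2}$, the condition
\begin{equation}\label{eq:forward}
\rho^2(1+\epsilon)<1-\frac km-\epsilon
\end{equation}
implies $\|P_V^\perp\ab_q\|<\|P_V^\perp\ab_j\|$ for all $q\in\Omega$ and $j\notin\Omega$.
\end{theorem}

\begin{IEEEproof}
Let $q\in\Omega$. The vector $P_V^\perp\ab_q=(P_{R(A_\Omega)}-P_V)\ab_q$ has norm at most $\eta\|\ab_q\|$. Next, a truncated singular value decomposition is a best approximation of rank at most $k$ in the spectral norm. Since $[A_I~S]$ has rank $k$, this gives $\|P_V^\perp[A_I~\tilde S]\|\leq\Delta$. Together with Lemma~\ref{lem:residual}, we obtain $\|P_V^\perp\ab_q\|\leq\rho\|\ab_q\|$. Apply \eqref{eq:gauss} with $V_j=V$ and $d=k$.
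\end{IEEEproof}

\bigskip

In the large system limit $k/m\to\gamma<1$ and $(\log n)/m\to0$, it therefore suffices that either
$$\eta<\sqrt{1-\gamma}\qquad\text{or}\qquad\frac{\sigma(I)}{\Delta}>\frac{2}{\sqrt{1-\gamma}}.$$
Here and below, asymptotic conditions are understood to remain strict in the limit. The corresponding conditions in \cite[Theorems~4 and~5]{KLY} are $\eta<1-\gamma$ and $\sigma(I)/\Delta>1+1/(1-\gamma)$. They imply ours, because $t\leq\sqrt t$ and $1+1/t\geq2/\sqrt t$ for $0<t\leq1$.

\begin{remark}
The sequential algorithm adds the index outside $I$ with the least residual and recomputes $V$, until $|I|=k$. Compare it with the run that is only allowed to select indices in $\Omega$, breaking ties by the smallest index in both. The restricted run is independent of the inactive columns, so Theorem~\ref{thm:forward} applies to each of its at most $r$ steps, and $\sigma$ does not decrease along it. Hence, outside an event of probability at most $r/n^2$, the two runs coincide and return $\Omega$ whenever \eqref{eq:forward} holds with the initial value of $2\Delta/\sigma(I)$ in place of $\rho$.
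\end{remark}

\subsection{Noise Robustness of the Backward Step}

\begin{theorem}\label{thm:backward}
Let $|I|=k$, and suppose that $C=I\cap\Omega$ has at least $k-r+1$ elements. Put $V_j=R([A_{I\setminus\{j\}}~\tilde S])$. Outside an event of probability at most $n^{-2}$, every $q\in C$ with
$$\frac{\Delta^2}{\sigma(C\setminus\{q\})^2}\,(1+\epsilon)<1-\frac{k+r}{m}-\epsilon$$
satisfies $\|P_{V_q}^\perp\ab_q\|<\|P_{V_j}^\perp\ab_j\|$ for all $j\notin\Omega$.
\end{theorem}

\begin{IEEEproof}
For $T=C\setminus\{q\}$ we have $P_{V_q}^\perp[A_T~\tilde S]=0$, so Lemma~\ref{lem:residual} gives $\|P_{V_q}^\perp\ab_q\|\leq\Delta\|\ab_q\|/\sigma(T)$. For $j\notin\Omega$, the subspace $V_j$ is independent of $\ab_j$. Apply \eqref{eq:gauss} with $d=k+r$.
\end{IEEEproof}

\bigskip

Suppose that, in the same limit, $r/k\to\alpha$ and $\beta=1-\gamma(1+\alpha)>0$. The condition on $q$ becomes $\sigma(C\setminus\{q\})/\Delta>1/\sqrt\beta$. In \cite[Theorem~6]{KLY}, the same conclusion is obtained for $k-r$ indices $q\in C$, each of which is assumed to satisfy $\sigma(T)/\Delta>1+1/\beta$ for some $T\subset C\setminus\{q\}$ of size $k-r$. Since $\sigma(T)\leq\sigma(C\setminus\{q\})$ and $1+1/\beta\geq2/\sqrt\beta$, that result follows, even with its threshold halved.

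\section{DISCUSSION}

\subsection{Relation to Earlier Proofs}\label{sec:relation}

The proof in \cite{KLY} is elementary, but it has several parts. For (i)$\Rightarrow$(ii), it selects $k-r+1$ correct indices and counts dimensions. For the converse, it takes a null vector of $[A_I~B]$, converts it into a sparse null vector of $A$, and compares supports. It then reaches a contradiction with the fact that nonzero vectors in $R(X)$ have at least $k-r+1$ nonzero entries. Corollary~\ref{cor:rank} is deduced afterwards by selecting another subset. The factorization \eqref{eq:factor} needs no choice of subset, no null vector and no separation of the implications, and it gives the theorem and the corollary together. We are not aware of a later proof of the criterion itself. The related rank minimization theorem of Ye {\em et al.} \cite[Theorem~3.1]{YKB} is again proved with sparse null vectors.

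The closest earlier idea appears in the analysis of rank-aware greedy algorithms. J.~Kim {\em et al.} \cite[Section~III]{SSMP} write the residual as $P^\perp_{R(A_I)}A_JX^J$ and evaluate $\rank X^J$ by general position. They obtain the full column rank of $P^\perp_{R(A_I)}A_J$ from a singular value inequality of Lee {\em et al.} \cite[Lemma~A.2]{SAMUSIC}. A projected form of \eqref{eq:rank} is thus implicit in their work, and we claim no novelty for the splitting of $B$ or for block elimination. Our contribution is the observation that this splitting, with no projection and no auxiliary lemma, proves the whole criterion.

For $K\subset\Omega$, the identity \eqref{eq:range} is the subspace augmentation property of \cite{SAMUSIC}. An earlier version of the backward test is \cite[Theorem~4.1]{OPS}. In Theorem~\ref{thm:forward}, the estimate $2\Delta/\sigma(I)$ replaces the appeal to Wedin's perturbation theorem in \cite{KLY}. This estimate is a known bound on the projection error of a perturbed low-rank matrix; see Luo {\em et al.} \cite[Theorems~2 and~5]{LHZ}.

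\subsection{Limitations of the Noisy Analysis}

Theorems~\ref{thm:main} and~\ref{thm:range} are deterministic and hold however the index sets are chosen. Section~\ref{sec:noise} assumes a Gaussian matrix and an initial set $I$ that is independent of the inactive columns. Its asymptotic statements also assume $(\log n)/m\to0$. The proofs in \cite{KLY} rely on these assumptions too, although its theorem statements do not list them. An initial set computed from all of $A$ need not satisfy the independence assumption, and we make no claim for that case.

\section{CONCLUSION}

We proved the generalized subspace criterion by factoring $[A_I~B]$ into a matrix with independent columns and a block triangular matrix. The factorization determines the rank exactly and shows that the separate upper bound on $|I|$ is unnecessary. It also identifies the augmented signal subspace, from which both greedy tests and their noise guarantees follow in a few lines.

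\section*{Appendix~A}

We use the following tail bounds of Laurent and Massart \cite[Lemma~1]{LM}. If $Z$ is chi-squared with $D$ degrees of freedom and $x>0$, then
$$\Pr\{Z>D+2\sqrt{Dx}+2x\}\leq e^{-x},\qquad\Pr\{Z<D-2\sqrt{Dx}\}\leq e^{-x}.$$

{\em (Proof of Eq.~\eqref{eq:gauss})}
Take $x=3\log n$. For $q\in\Omega$, the variable $m\|\ab_q\|^2$ is chi-squared with $m$ degrees of freedom, so $\|\ab_q\|^2>1+\epsilon$ with probability at most $n^{-3}$. For $j\notin\Omega$, conditionally on $V_j$, the variable $m\|P_{V_j}^\perp\ab_j\|^2$ is chi-squared with $D$ degrees of freedom, where $m-d\leq D\leq m$. Since $D-2\sqrt{Dx}\geq m-d-m\epsilon$, the bound for this $j$ fails with probability at most $n^{-3}$. A union bound over the $n$ columns gives \eqref{eq:gauss}.

\end{document}
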